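# The Wilks Phenomenon with Sharp Relative Error for the Additive Model with Discrete or Categorical Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of discrete or categorical predictors in an additive model can be tested by the generalized likelihood ratio (GLR) statistic. The available theory gives only a limiting distribution, which says nothing about the accuracy of small $p$-values. In this paper, a finite-sample bound is derived for the relative error of the chi-square $p$-value when the continuous covariates are smoothed by polynomials on bins. The predictors may depend on each other and on the covariates, and the errors need only a finite variance. With three moments and Lipschitz nuisance functions, the relative error at a threshold $t$ vanishes for all $t=o(n^{1/3})$. With two bounded derivatives it is of order $(1+t)^{3/2}n^{-1/2}$. Both the range and the rate are shown to be optimal. The number of levels may grow: the exponent $1/3$ is retained with $o(\log n)$ levels, while a large multiple of $\log n$ levels can make the relative error diverge. The result also corrects a weighted chi-square limit stated earlier for dependent predictors.

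## 1 Introduction

An additive model writes the mean of a response as a sum of unknown functions of single variables,
$$
Y_i=\alpha+\sum_{p=1}^P m_p(X_{pi})+\sum_{q=1}^Q m_{P+q}(Z_{qi})+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}
$$
Stone (1985) showed that the components can be estimated at the one-dimensional rate, and they are commonly fitted by the backfitting algorithm of Buja et al. (1989). Fan et al. (2001) and Fan and Jiang (2005) developed the generalized likelihood ratio (GLR) test, which compares two residual sums of squares; see also Chatla (2022). Its limiting null distribution is free of nuisance parameters, a property known as the Wilks phenomenon.

Mandal (2019) applied this test to discrete or categorical predictors $X_p$, with the $Z_q$ as nuisance covariates. Assuming $E[m_{P+q}(Z_q)\mid X_p]=0$, his Theorem 1 states that the statistic converges to a weighted sum of chi-square variables. The weights equal one for pairwise independent predictors. For dependent predictors they are incorrect, as Section 3.2 shows. A plain chi-square limit is also what the theory of partially linear models suggests (Donald and Newey, 1994; Fan and Huang, 2005; Cattaneo et al., 2018).

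Even a correct limit law justifies a test only at a fixed level. The same holds for the limit theory of $F$ tests with many restrictions (Calhoun, 2011; Steinberger, 2016; Anatolyev and Sølvsten, 2023). For the robustness of the $F$ test in linear models, see also Xia et al. (2026). In practice, much smaller probabilities are needed. Mandal's data analysis reports $p$-values such as $2\times10^{-8}$, and such levels are routine in multiple testing. What matters there is the ratio of the true tail probability to the nominal one.

Such ratios are understood for self-normalized sums. Shao (1999) and Jing et al. (2003) treated Student's statistic under three moments, and Gao et al. (2022) allowed more general normalizers in one dimension. Liu and Shao (2013) treated Hotelling's $T^2$ under $3+\delta$ moments. Liu et al. (2026) and Jing et al. (2026) recently reduced this to three moments. Fang et al. (2021) considered quadratic forms under exponential moments.

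These theorems do not cover the GLR statistic. Its numerator is multivariate, with weights produced by an additive fit, but it is divided by one pooled variance. That variance is computed after fitting up to $n^{2/3}$ nuisance coefficients. Moreover, one observation adds at most one to the self-normalized form of Hotelling's statistic, whereas here it can add a multiple of the number of levels.

In this paper, we bound the relative error of the GLR $p$-value. We show that the bound is sharp in its rate, in its range, and in the order of the number of levels that it allows. To our knowledge, no relative error bound was available for a GLR statistic with nonparametric nuisance components. We need neither Mandal's conditional mean assumption nor any smoothness of the design densities.

Section 2 describes the model and the smoothers. The results are stated in Section 3, and Section 4 discusses their limits. The regularity conditions are listed in Appendix A, the backfitting estimators are studied in Appendix B, and the remaining proofs are in Appendix C.

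## 2 The Semiparametric Additive Model

Let $(Y_i,\boldsymbol X_i,\boldsymbol Z_i)$, $i=1,\dots,n$, be independent and identically distributed observations from (1.1). Their distribution may change with $n$. The predictor $X_p$ has $k_p\ge2$ levels, and
$$
k=k_1+\dots+k_P .
$$
Both $P$ and the $k_p$ may grow with $n$, while $Q\ge0$ is fixed.

A discrete variable is fitted by its level means. A component that is modeled as a polynomial of known degree is fitted by least squares. The remaining covariates are continuous, and we call them *smoothed*. For each of them, $[0,1]$ is cut into $K$ equal bins, and a polynomial of fixed degree $d_q$ is fitted by least squares on every bin. If no covariate is smoothed, we put $K=1$.

Mandal (2019) uses kernel weights in place of bins, and the two procedures coincide when no covariate is smoothed. With bins, every smoother is an orthogonal projection. Hence the backfitted values converge to the least squares fit (Buja et al., 1989).

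## 3 The Generalized Likelihood Ratio Test

For integers $0\le r_p<k_p-1$, consider the null hypothesis
$$
H_0:\ m_p \text{ is a polynomial of degree at most } r_p,\qquad p=1,\dots,P .
$$
The choice $r_p=0$ says that $X_p$ has no effect. So $H_0$ includes the model utility test, the goodness-of-fit test and their combination. Let $RSS_0$ and $RSS_1$ be the residual sums of squares with and without this restriction, and define
$$
\lambda_n=\frac{n(RSS_0-RSS_1)}{RSS_1},\qquad d=\sum_{p=1}^P(k_p-r_p-1).
$$
We set $\lambda_n=\infty$ if $RSS_1=0$.

### 3.1 Asymptotic Distribution

Let $\sigma^2$ be the error variance. Let $s$ and $M$ be the Hölder order and constant of the smoothed components, with $M=0$ if there are none. For $x\ge1$, define
$$
\Delta_n(x)=x^2E\left[\frac{\epsilon^2}{\sigma^2}\min\Big\{1,\frac{x|\epsilon|}{\sigma\sqrt n}\Big\}\right],
\qquad
\rho_n(x)=\Delta_n(x)+\frac{x^2K}{n}+\frac{Mx\sqrt n}{\sigma K^{s}} .
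$$
The three terms of $\rho_n$ come from the error distribution, the number of fitted coefficients and the smoothing bias. The following theorem is our main result.

**Theorem 1.** *Suppose that $H_0$ and conditions (A1)–(A6) in Appendix A hold. There is a constant $C$, depending only on $c_0$, $Q$ and the degrees of the polynomials fitted to the covariates, with the following property. For every $t\ge0$ and $x=\max(1,\sqrt t)$,*
$$
\left|\frac{\Pr(\lambda_n\ge t)}{\Pr(\chi^2_d\ge t)}-1\right|\le e^{Ck}\rho_n(x),
$$
*provided that the right side is at most one.*

For a fixed distribution and fixed $x$, dominated convergence gives $\Delta_n(x)\to0$. So the Wilks phenomenon holds whether or not the regressors are independent.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that the distribution does not change with $n$ and $M\sqrt nK^{-s}\to0$. Then $\lambda_n$ converges in distribution to $\chi^2_d$.*

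Limits of this kind are familiar from series regression, and the new content of Theorem 1 lies in the tails. The next corollary follows by substituting $\Delta_n(x)\le x^3n^{-1/2}E|\epsilon/\sigma|^3$.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $E|\epsilon/\sigma|^3$ and $M/\sigma$ are bounded. Write $R_n(t)=\Pr(\lambda_n\ge t)/\Pr(\chi_d^2\ge t)$.*

*(a) If $k$ is bounded, $s=2$ and $K=\lfloor\sqrt n\rfloor$, then there are $c',C'>0$ such that, for large $n$,*
$$
|R_n(t)-1|\le C'\,\frac{(1+t)^{3/2}}{\sqrt n},\qquad 0\le t\le c'n^{1/3}.
$$

*(b) If $k$ is bounded, $s=1$ and $K=\lfloor(n^2/k)^{1/3}\rfloor$, then $R_n(t)\to1$ uniformly on $0\le t\le t_n$, for every $t_n=o(n^{1/3})$.*

*(c) If $k=o(\log n)$, with $s$ and $K$ as in (b), then $R_n(t)\to1$ uniformly on $0\le t\le n^{1/3-\eta}$, for every $\eta>0$.*

By (b), the test at nominal level $\alpha_n$ has size $\alpha_n\{1+o(1)\}$ whenever $\log(1/\alpha_n)=o(n^{1/3})$. The value $s=1$ is the least smoothness allowed by condition (C6) of Mandal (2019).

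### 3.2 Dependent Predictors

Corollary 1 disagrees with Theorem 1 of Mandal (2019), and the choice of smoother is not the reason. Take $Q=0$, normal errors, and two binary predictors with correlation $\varrho$, where $0<|\varrho|<1$. Test $m_1=m_2=0$. Given any design of full rank, $(n-3)\lambda_n/(2n)$ has exactly the $F_{2,n-3}$ distribution. So the limit is $\chi_2^2$, with variance $4$.

The weights in the earlier theorem are $1+\varrho$ and $1-\varrho$, which give variance $4(1+\varrho^2)$. The discrepancy arises in Lemma 4 of that paper, where the backfitting smoother is replaced by the sum of the marginal smoothers.

### 3.3 Optimality of the Approximation

Each part of Corollary 2 is sharp, even in the one-way layout.

**Theorem 2.** *Let $P=1$, $Q=0$ and $r_1=0$. Suppose that $H_0$ holds and that the errors are independent of the predictor.*

*(a) There are a binary predictor and constants $x_0,n_0$ with the following property. Whenever $n\ge n_0$ and $x_0\le x\le(n/4)^{1/6}$, some symmetric error distribution with $E|\epsilon/\sigma|^3\le11$ gives*
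$$
R_n(x^2)\ge1+\frac{x^3}{2\sqrt n}.
$$

*(b) Fix a binary predictor with skewness $\gamma_X\ne0$ and a bounded error distribution with skewness $\gamma_\epsilon\neq0$. Then, for every $a>0$,*
$$
R_n(a^2n^{1/3})\to\cosh(a^3\gamma_X\gamma_\epsilon/6)>1 .
$$

*(c) Let the errors have Student's distribution with $\nu>3$ degrees of freedom. Let one level have probability $1/(8k)$, and let the others be equally likely. If $4\nu\log n\le k\le n^{1/4}$, then $R_n(2k)\to\infty$.*

Part (c) shows that the factor $e^{Ck}$ in Theorem 1 cannot be replaced by $e^{o(k)}$. Since $\nu$ is arbitrary, no finite number of moments removes the barrier at $k\asymp\log n$.

### 3.4 Power Function

The large number of bins does not slow the rate of detection. Put
$$
\delta_n^2=\frac n{\sigma^2}\sum_{p=1}^P\min_{\pi_p} E\{m_p(X_p)-\pi_p(X_p)\}^2,
$$
where $\pi_p$ ranges over the polynomials of degree at most $r_p$.

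**Corollary 3.** *Suppose that (A1)–(A6) hold, $k$ is bounded, $t_n\ge1$ and $\rho_n(\sqrt{t_n})\to0$. If $\delta_n^2/t_n\to\infty$, then $\Pr(\lambda_n\ge t_n)\to1$.*

At a fixed level, this is the parametric rate $n^{-1/2}$.

## 4 Discussion

The chi-square $p$-value of the GLR test has been shown to be accurate far into the tail, under three moments and with dependent regressors. This accuracy can be lost once the number of levels reaches the order $\log n$. The cause is a single large error in a level of above-average leverage. Lemma 3 below is stated for general projections, so it also applies to the $F$ test in a linear model with many covariates.

Some questions remain. The threshold for the number of levels is determined only up to a constant factor. We do not claim that the smoothness required in Corollary 2 is minimal. Kernel smoothers and heteroscedastic errors are not covered.

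## Appendix A: Regularity Conditions

The following conditions are assumed for a fixed $c_0>0$.

**(A1)** Every level of $X_p$ has probability at least $c_0/k_p$.

**(A2)** Every value of a discrete covariate has probability at least $c_0$. Every continuous covariate takes values in $[0,1]$ and has a density between $c_0$ and $1/c_0$ there. Every pair of continuous covariates has a joint density bounded by $1/c_0$.

**(A3)** With $(W_1,\dots,W_{P+Q})=(\boldsymbol X,\boldsymbol Z)$, all square integrable $g_j$ satisfy
$$
\operatorname{Var}\Big\{\sum_jg_j(W_j)\Big\}\ge c_0\sum_j\operatorname{Var}\{g_j(W_j)\}.
$$

**(A4)** Each smoothed component has a derivative of order $\lceil s\rceil-1\le d_q$, which is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $M$. Polynomial models for the other covariates, where used, are correct.

**(A5)** $E(\epsilon\mid\boldsymbol X,\boldsymbol Z)=0$ and $E(\epsilon^2\mid\boldsymbol X,\boldsymbol Z)=\sigma^2\in(0,\infty)$.

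**(A6)** $kK^3\le n^2$.

For a fixed distribution satisfying (A1) and (A2), condition (A3) with some constant is just identifiability: $\sum_jg_j(W_j)=0$ forces every $g_j$ to be constant. Indeed, on the direct sum of the centered $L^2$ spaces, the left side of (A3) is the quadratic form of the identity plus a matrix of conditional expectation operators. These have finite rank or bounded kernels, so they are compact, and the Fredholm alternative gives (A3). This argument goes back to Breiman and Friedman (1985).

## Appendix B: Backfitting Estimators

Let $\mathcal V_Z\subset\mathcal V_0\subset\mathcal V_1$ be the spaces of functions fitted with the intercept and covariates alone, under $H_0$, and without restriction. Let $\Pi_Z,\Pi_0,\Pi_1$ be the corresponding orthogonal projections of $\mathbb R^n$, and put $H=\Pi_1-\Pi_0$. Writing $|\cdot|$ for the Euclidean norm, we have
$$
RSS_0=|(I-\Pi_0)\boldsymbol Y|^2,\qquad RSS_0-RSS_1=|H\boldsymbol Y|^2 .
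$$

We use three published inequalities. Their constants are absolute.

**(I1)** (Tropp, 2012.) Let $\phi_i\in\mathbb R^D$ be i.i.d., with $E\phi_i\phi_i^T=I$ and $|\phi_i|^2\le a$. With probability at least $1-2De^{-cn/a}$, the eigenvalues of $n^{-1}\sum_{i\le n}\phi_i\phi_i^T$ lie in $[1/2,2]$.

**(I2)** (Talagrand's inequality; Massart, 2000.) Let $N$ be a sum of independent centered vectors of norm at most $a$. If the eigenvalues of $\operatorname{Cov}N$ are at most $v^2$, then $\Pr(|N|>2E|N|+Cv\sqrt u+Cau)\le e^{-u}$ for $u>0$.

**(I3)** (Bentkus, 2005.) Let $N=\sum_iN_i$ be a sum of independent centered vectors in $\mathbb R^d$ with nonsingular covariance $\Sigma$. On every convex set, the laws of $N$ and $\mathcal N(0,\Sigma)$ differ by at most $Cd^{1/4}\sum_iE|\Sigma^{-1/2}N_i|^3$.

The next lemma shows that the leverages of the tested directions do not grow with the number of bins. Passing from $L^2$ bounds to uniform bounds through the normal equations follows Mammen et al. (1999). An extra argument is needed here, because most pairs of bins are empty when $K\gg\sqrt n$.

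**Lemma 1.** *Assume (A1)–(A3), (A6) and $kK\le n$. Outside an event of probability at most $CkK\exp\{-cn/(kK)\}$, the matrix $H$ has rank $d$, and*
$$
\max_i(\Pi_1)_{ii}\le CkK/n,\qquad \max_iH_{ii}\le Ck/n .
$$

*Proof.* In this proof, $\|\cdot\|$ and $\|\cdot\|_n$ are the population and empirical $L^2$ norms, and $q,q'$ range over the smoothed covariates.

*Step 1: comparison of norms.* For $f=\sum_pf_p(X_p)$ with centered terms, put $\|f\|_*^2=\sum_p\|f_p\|^2$. By (A1) and (A3),
$$
\|f\|_\infty\le C\sqrt k\,\|f\|_*,\qquad \|f\|_*\le C\|f+g\|\quad\text{for all }g\in\mathcal V_Z .
$$
Write $g\in\mathcal V_Z$ as $g_0+\sum_qg_q$, where $g_0$ collects the constant and the covariates that are not smoothed, and the $g_q$ are centered. Conditions (A2) and (A3), with the equivalence of norms for polynomials of bounded degree, give
$$
\|g_0\|_\infty+\sum_q\|g_q\|\le C\|g\|,\qquad \sum_{\text{bins }J}\ \sup_Jg_q^2\le CK\|g_q\|^2. \tag{B.1}
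$$
The first bound also holds with $\|f+g\|$ on the right. So $\|v\|_\infty^2\le C(k+K)\|v\|^2$ on $\mathcal V_1$. By (I1), we may assume that
$$
\|v\|^2/2\le\|v\|_n^2\le2\|v\|^2\qquad\text{for all }v\in\mathcal V_1. \tag{B.2}
$$
This gives the bound on $(\Pi_1)_{ii}$. It also gives $\operatorname{rank}H=\dim\mathcal V_1-\dim\mathcal V_0$, which equals $d$ by (A3). Applied to polynomials supported on one bin, it shows that each bin contains at most $C_1n/K$ observations, and that the hat matrix of a bin has entries bounded by $CK/n$.

*Step 2: the population fit.* Let $\|f\|_*=1$, and let $g$ be the $L^2$ projection of $f$ on $\mathcal V_Z$. On a bin $J$ of $Z_q$, the function $g_q$ is the projection of $f-g_0-\sum_{q'\ne q}g_{q'}$ on the polynomials. That projection has a kernel bounded by $CK$. By (A2),
$$
K\,E\big[|g_{q'}(Z_{q'})|1\{Z_q\in J\}\big]\le C\|g_{q'}\| .
$$
Hence $u=f-g$ satisfies $\|u\|_\infty\le C\sqrt k$.

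Let $\hat g\in\mathcal V_Z$ be the least squares fit to $u$, so that $(I-\Pi_Z)f=u-\hat g$ at the sample points. Let $\phi$ be the vector of an orthonormal basis of $\mathcal V_Z$. By (B.2),
$$
\|\hat g\|\le\frac2n\Big|\sum_i\phi(\boldsymbol Z_i)u(\boldsymbol X_i,\boldsymbol Z_i)\Big| .
$$
The summands are centered, with norms at most $C\sqrt{kK}$ and covariance at most $CkI$. By (I2), except with probability $e^{-n/(kK)}$, we have $\|\hat g\|\le C(\sqrt{kK/n}+K^{-1/2})$. By (A6) and $kK\le n$, this implies $(1+K/\sqrt n)\|\hat g\|\le C$.

Apply this to each member of a $\|\cdot\|_*$-orthonormal basis, which has at most $k$ members. By linearity,
$$
(1+K/\sqrt n)\|\hat g\|\le C\sqrt k\qquad\text{simultaneously for all }\|f\|_*=1. \tag{B.3}
$$

*Step 3: cell counts.* Fix a bin $J$ of $Z_q$ and an index $q'\ne q$. Let $N_{JJ'}$ count the observations with $Z_q\in J$ and $Z_{q'}\in J'$. For a constant $A\ge1$, put $A'=\lceil A(1+n/K^2)\rceil$. Call a cell *full* once it contains $A'$ observations.

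Reveal the observations one at a time. While $J$ contains at most $C_1n/K$ of them, at most $C_1n/(KA')$ of its cells are full. So, by (A2), the next observation enters a full cell with probability at most $C/(AK)$. By binomial domination and Chernoff's bound, we may assume that
$$
\sum_{J'}(N_{JJ'}-A')_+\le \frac{Cn}{AK}\qquad\text{for all }q,q',J. \tag{B.4}
$$
This costs a further probability of at most $CKe^{-cn/(AK)}$. Here $C$ does not depend on $A$.

*Step 4: the empirical fit.* Put $D=\max_{q,i}|\hat g_q(Z_{qi})|$. In each cell, separate the first $A'$ observations from the others. We have $\sum_{J'}\min(N_{JJ'},A')^2\le A'C_1n/K$. So the Cauchy–Schwarz inequality, (B.1) and (B.4) give
$$
\frac Kn\sum_{i:Z_{qi}\in J}|\hat g_{q'}(Z_{q'i})|\le C\sqrt A\Big(1+\frac K{\sqrt n}\Big)\|\hat g\|+\frac{CD}A .
$$
On $J$, the function $\hat g_q$ is the least squares polynomial for $u-\hat g_0-\sum_{q'\ne q}\hat g_{q'}$. Step 1 and (B.3) therefore yield $D\le C\sqrt{Ak}+CD/A$. Choosing $A$ large gives $D\le C\sqrt k$.

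Thus every coordinate of $(I-\Pi_Z)f$ is at most $C\sqrt k$ in absolute value, while $|(I-\Pi_Z)f|^2\ge cn$ by Step 1. Multiples of these vectors fill the range of $\Pi_1-\Pi_Z$. Hence $H_{ii}\le(\Pi_1-\Pi_Z)_{ii}\le Ck/n$. $\square$

## Appendix C: Proofs

From now on, $\|\cdot\|$ is the Frobenius norm of a matrix. Put $\Psi(y)=\Pr(\chi_d^2\ge y^2)$ for $y\ge0$, and $\Psi(y)=1$ for $y<0$. The density $f$ of $\chi_d$ satisfies $f(y+u)\ge f(y)e^{-yu-u^2/2}$, so its hazard rate is at most $1+y$. Hence, for $y,u\ge0$,
$$
\Psi(y-u)\le e^{(1+y)u}\Psi(y),\qquad \Psi(y)\ge e^{-1-y^2}. \tag{C.1}
$$
The norm of an $\mathcal N(\mu,I)$ vector has a density bounded by an absolute constant, because it is a mixture of central chi densities.

In Lemmas 2 and 3, $\Lambda$ denotes $e^{CL}$, where the absolute constant $C$ may change from line to line. A quantity is called *small* if it is at most $e^{-C'L}$, where the absolute constant $C'$ is large compared with all these values of $C$. Ratios $0/0$ are read as zero.

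The first lemma treats bounded summands. Its proof uses a mixture of exponential tilts, an idea of Aleškevičienė and Statulevičius (1997) and Fang et al. (2021), together with Lindeberg's replacement method.

**Lemma 2.** *Let $x\ge1$, $L\ge d$ and $\kappa\ge0$. Let $(\xi_i,\beta_i,\zeta_i)$ be independent triples, with $\xi_i\in\mathbb R^d$ and $\zeta_i$ in a Euclidean space of any dimension, such that*
$$
0\le\beta_i\le1/x,\qquad|\xi_i|^2\le L\beta_i^2,\qquad|\zeta_i|^2\le\kappa\beta_i^2 .
$$
*Put $S=\sum\xi_i$, $B=\sum\beta_i^2$, $G=\sum\zeta_i$ and $T=|S|^2/B$. Suppose that*
$$
x^3\sum E\beta_i^3+x|ES|+x^2\|\operatorname{Cov}S-I\|+x^2|EB-1|\le\delta,\qquad |EG|+x\|\operatorname{Cov}(G,S)\|\le\sqrt\kappa ,
$$
*and that $\delta+x^2\kappa$ is small. Then $\Pr(|B-1|>1/4)\le\Lambda\delta e^{-x^2}$, and for $0\le y\le x$,*
$$
\big|\Pr\{T\ge y^2(1-|G|^2)\}-\Psi(y)\big|\le\Lambda(\delta+x^2\kappa)\Psi(y).
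$$

*Proof.* Let $N$ be a sum of independent centered real variables bounded by one, with $\operatorname{Var}N\le\Lambda\delta$. For each fixed $a>0$,
$$
E\cosh(aN)\le\exp(e^a\operatorname{Var}N)\le1+\Lambda\delta\le2. \tag{C.2}
$$
Take $N=x^2(B-EB)$, whose variance is at most $x^4\sum E\beta_i^4\le\delta$. Markov's inequality for $\cosh(8N)-1$ proves the first assertion. The hypotheses persist when $x$ is decreased, so for the second assertion we assume $x=\max(1,y)$.

*Step 1: change of measure.* Let $d\theta$ be the uniform probability on the sphere $|\theta|=x$ in $\mathbb R^d$, and put $g(r)=\int e^{r\theta_1}d\theta$. On $[0,\infty)$, the function $g$ is increasing and $|g^{(j)}|\le x^jg$. Chebyshev's association inequality gives $g(r+u)\ge g(r)g(u)$. The cap $\theta_1\ge x/2$ has measure at least $3^{-d}$, since $3^d$ congruent caps cover the sphere. Hence
$$
\Lambda^{-1}e^{xu/2}g(r)\le g(r+u)\le e^{xu}g(r),\qquad r,u\ge0. \tag{C.3}
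$$
Let $\Pr_\theta$ have density proportional to $e^{\theta^TS}$. The triples remain independent under $\Pr_\theta$, and for every $\omega\ge0$,
$$
E\omega=\int Ee^{\theta^TS}\;E_\theta\{\omega/g(|S|)\}\,d\theta. \tag{C.4}
$$
For a standard normal vector $V$, the same identity gives
$$
\Psi(y)=e^{x^2/2}E\big[1\{|\theta+V|\ge y\}/g(|\theta+V|)\big]. \tag{C.5}
$$
With probability at least $c/x$, we have $0\le\theta^TV\le1$ and the part of $V$ orthogonal to $\theta$ has squared norm at most $2d$. On this event, $x\le|\theta+V|\le x+(1+d)/x$. Therefore $\gamma=1/\{xg(y)\}$ satisfies
$$
e^{x^2/2}\gamma\le\Lambda\Psi(y). \tag{C.6}
$$

Since $|\theta^T\xi_i|\le\sqrt L$, the law of the $i$th triple under $\Pr_{u\theta}$, $0\le u\le1$, has density at most $\Lambda$ with respect to its original law. Taylor expansion in $u$ gives, with $\ell=\sum E\beta_i^3\le\delta/x^3$,
$$
\begin{aligned}
\log Ee^{\theta^TS}&=\theta^TES+\tfrac12\theta^T(\operatorname{Cov}S)\theta+O(\Lambda x^3\ell),\\
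E_\theta S&=ES+(\operatorname{Cov}S)\theta+O(\Lambda x^2\ell),\\
E_\theta G&=EG+\operatorname{Cov}(G,S)\theta+O(\Lambda\sqrt\kappa x^2\ell).
\end{aligned}
$$
Similarly, tilting changes $\operatorname{Cov}S$ and $EB$ by at most $\Lambda x\ell$. Thus $Ee^{\theta^TS}=e^{x^2/2}\{1+O(\Lambda\delta)\}$, $|E_\theta G|\le\Lambda\sqrt\kappa$, and
$$
x^3\sum E_\theta\beta_i^3+x|E_\theta S-\theta|+x^2\|\operatorname{Cov}_\theta S-I\|+x^2|E_\theta B-1|\le\Lambda\delta. \tag{C.7}
$$

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Put
$$
\omega=\psi(B-1)\,1\{T\ge y^2(1-|G|^2)\}.
$$
By the first assertion, (C.1), (C.4) and (C.6), it suffices to prove that
$$
\big|E_\theta\{\omega/g(|S|)\}-e^{-x^2/2}\Psi(y)\big|\le\Lambda\gamma(\delta+x^2\kappa). \tag{C.8}
$$
We fix $\theta$. In the rest of this proof, all probabilities and moments refer to $\Pr_\theta$.

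*Step 2: conditioning on the larger summands.* For $\tau>0$, let $\mathcal F_i$ be generated by $(\xi_i,\beta_i,\zeta_i)1\{\beta_i>\tau\}$, and let $\mathcal F$ be generated by all the $\mathcal F_i$. Define
$$
\mu_i=E(\xi_i\mid\mathcal F_i),\qquad b_i=E(\beta_i^2\mid\mathcal F_i),\qquad\Sigma_i=\operatorname{Cov}(\xi_i\mid\mathcal F_i),
$$
and call their sums $\mu,b,\Sigma$. Given $\mathcal F$, the triples are independent and $|\xi_i-\mu_i|\le2\sqrt L\tau$.

On $\{\beta_i\le\tau\}$, the vector $\mu_i$ is a constant of norm at most $\sqrt L\tau$. Elsewhere it equals $\xi_i$. So
$$
\operatorname{tr}\operatorname{Cov}\mu\le4L\sum E\beta_i^21\{\beta_i>\tau\}\le\Lambda\delta/(x^3\tau).
$$
Choose $\tau$ to make the last expression $1/16$. Then $\tau\le\Lambda\delta/x^3$. Since $\operatorname{Cov}S=E\Sigma+\operatorname{Cov}\mu$, we get $\|E\Sigma-I\|\le1/8$.

Next, $\|\Sigma_i\|\le L\tau^2$ and $\sum E\|\Sigma_i\|\le2L$, so $\sum E\|\Sigma_i\|^2\le\Lambda\tau^2$. Averaging over random signs yields a nonrandom partition of the indices into $\mathcal I_1,\mathcal I_2$ such that $\Sigma^{(j)}=\sum_{\mathcal I_j}\Sigma_i$ satisfy $\|E\Sigma^{(1)}-E\Sigma^{(2)}\|\le\Lambda\tau\le1/8$. Let $\mathcal G$ be the event that $\|\Sigma^{(j)}-E\Sigma^{(j)}\|\le1/16$ for both $j$. Then
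$$
\Pr(\mathcal G^c)\le\Lambda\tau^2,\qquad\text{and on }\mathcal G:\quad\|\Sigma-I\|\le1/4,\quad I/4\preceq\Sigma^{(j)}\preceq2I. \tag{C.9}
$$

*Step 3: replacing the denominator by $b$.* Put
$$
h(z,b)=\frac{\psi(b-1)1\{|z|^2\ge y^2b\}}{g(|z|)},\qquad\eta=|b-1|,\qquad w=\min\{1,|B-b|+|G|^2\}.
$$
If $\omega\ne0$ or $h(S,b)\ne0$, then $|S|\ge y-x(\eta+2w)$. If $B,b\in[1/2,3/2]$, the thresholds $y\{B(1-|G|^2)_+\}^{1/2}$ and $y\sqrt b$ differ by at most $2xw$. By (C.3),
$$
\Big|\frac{\omega}{g(|S|)}-h(S,b)\Big|\le\frac{Ce^{x^2(\eta+2w)}}{g(y)}\Big[w+1\big\{\big||S|-y\sqrt b\big|\le2xw\big\}\Big]. \tag{C.10}
$$
Define $w_0=\min\{1,3|E(G\mid\mathcal F)|^2\}$ and, for $j=1,2$,
$$
w_j=\min\Big\{1,\ \Big|\sum_{\mathcal I_j}(\beta_i^2-b_i)\Big|+3\Big|\sum_{\mathcal I_j}\{\zeta_i-E(\zeta_i\mid\mathcal F_i)\}\Big|^2\Big\}.
$$
Then $w\le3\max_jw_j$. The right side of (C.10) increases with $w$, so it is at most the sum of its values at $3w_0$, $3w_1$ and $3w_2$.

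Each $w_j$ is determined by $\mathcal F$ and the triples in one half of the partition. Condition on these, and apply (I3) to the other half. On $\mathcal G$, the approximating normal density is at most $\Lambda$ times a normal density with covariance $2I$. So $|S|$ falls in a given interval of length $a$ with conditional probability at most $\Lambda(a+\tau)$. The expectation of (C.10) is therefore at most
$$
\frac{\Lambda}{g(y)}\sum_{j=0}^2E\big[e^{x^2(\eta+6w_j)}(xw_j+\tau+1_{\mathcal G^c})\big]. \tag{C.11}
$$

We claim that, for each fixed $a$,
$$
Ee^{ax^2\eta}+Ee^{ax^2w_j}\le C,\qquad Ew_j^2\le\Lambda(\tau+\kappa)^2. \tag{C.12}
$$
The exponential bounds for $\eta$ and for the scalar sums in $w_j$ follow from (C.2) and (C.7). These scalar sums have variance at most $\sum E\beta_i^41\{\beta_i\le\tau\}\le2\tau^2$.

Each of the three vector sums $N$ has independent terms. After centering, the terms have norm at most $2\sqrt\kappa/x$ and total variance at most $2\kappa$, and $|EN|\le\Lambda\sqrt\kappa$. By (I2), $|N|$ is stochastically dominated by $\Lambda\sqrt\kappa(1+\sqrt{\mathcal E}+\mathcal E/x)$, where $\mathcal E$ is standard exponential. Hence $E|N|^4\le\Lambda\kappa^2$. Also, $x^2\min(1,|N|^2)$ is stochastically dominated by
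$$
\Lambda x^2\kappa(1+\mathcal E)+\min(x^2,\Lambda\kappa\mathcal E^2)\le\Lambda x\sqrt\kappa\,(1+\mathcal E).
$$
As $x^2\kappa$ is small, (C.12) follows.

By Hölder's inequality, (C.9) and (C.12), expression (C.11) is at most $\Lambda x(\tau+\kappa)/g(y)$. Thus
$$
\big|E\{\omega/g(|S|)\}-Eh(S,b)\big|\le\Lambda\gamma(\delta+x^2\kappa). \tag{C.13}
$$

*Step 4: normal approximation of the smaller summands.* Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, and define
$$
F(\mu,b,\Sigma)=\psi(\|\Sigma-I\|)\int h(z,b)\varphi_\Sigma(z-\mu)\,dz,
$$
with $F=0$ where a cutoff vanishes. The function $h(\cdot,b)$ is bounded by $e^{x^2\eta}/g(y)$, and its upper level sets are differences of balls. Apply (I3) given $\mathcal F$ on $\mathcal G$, and use (C.9) and (C.12) on $\mathcal G^c$. This gives
$$
|Eh(S,b)-EF(\mu,b,\Sigma)|\le\Lambda\tau/g(y)\le\Lambda\gamma\delta. \tag{C.14}
$$

*Step 5: replacing the larger summands.* After the substitution $z=\sqrt b\,u$,
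$$
F(\mu,b,\Sigma)=\psi(\|\Sigma-I\|)\,\psi(b-1)\,b^{d/2}\int_{|u|\ge y}\frac{\varphi_\Sigma(\sqrt b\,u-\mu)}{g(\sqrt b\,|u|)}\,du .
$$
So $F$ is smooth. Consider a partial derivative of total order at most three, with $j$ differentiations in $b$. It vanishes outside the support of the cutoffs, and on that support it is bounded by
$$
\Lambda\int_{|u|\ge y}\{x(1+|u|)\}^j\,\frac{\varphi_{2I}(\sqrt b\,u-\mu)}{g(\sqrt b\,|u|)}\,du .
$$
On the sphere $|u|=y+r$, the normal density has surface integral at most $\Lambda$. There $\sqrt b\,|u|\ge(1-|b-1|)y+r/2$, so (C.3) gives $g(\sqrt b|u|)\ge\Lambda^{-1}e^{xr/4-x^2|b-1|}g(y)$. Integrating over $r\ge0$ bounds the derivative by
$$
\Lambda\gamma x^{2j}e^{x^2|b-1|}. \tag{C.15}
$$

Now replace the independent terms $(\mu_i,b_i,\Sigma_i)$, one at a time, by $(\mu_i^*,Eb_i,E\Sigma_i)$. Here the $\mu_i^*$ are independent normal vectors with the means and covariances of the $\mu_i$. Put $u_i=\mu_i-E\mu_i$ and $v_i=|b_i-Eb_i|+\|\Sigma_i-E\Sigma_i\|$.

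At the $i$th replacement, expand $F$ around the point where the $i$th term equals its mean. Expand to second order in $\mu$ and to first order in $(b,\Sigma)$. The expected polynomial terms agree for the original term and its replacement. Since $x^2|b_i-Eb_i|\le1$, bound (C.15) shows that the remainders are at most
$$
\Lambda\gamma e^{x^2|b^\circ-1|}\big(|u_i|^3+|\mu_i^*-E\mu_i|^3+x^2|u_i|v_i+x^4v_i^2\big),
$$
where $b^\circ$ is the second coordinate of the expansion point.

The exponential factor is independent of the bracket, and its mean is bounded by (C.2) and (C.7). By Jensen's inequality, $E|u_i|^3+Ev_i^{3/2}\le\Lambda E\beta_i^3$. Also $E|\mu_i^*-E\mu_i|^3\le CE|u_i|^3$ and $v_i\le\Lambda/x^2$. So the bracket has mean at most $\Lambda x^3E\beta_i^3$, and the total error is at most $\Lambda\gamma\delta$.

After all replacements, convolution of normal laws shows that the expectation of $F$ is $F(ES,EB,\operatorname{Cov}S)$. By (C.7) and (C.15), this is within $\Lambda\gamma\delta$ of $F(\theta,1,I)$. By (C.5), $F(\theta,1,I)=e^{-x^2/2}\Psi(y)$. Together with (C.13) and (C.14), this proves (C.8). $\square$

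The next lemma removes the boundedness. Deleting the large summands is a device of Jing et al. (2003).

**Lemma 3.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent, with mean zero and variance one. Let $H$ and $\Pi$ be nonrandom orthogonal projections with $\Pi H=0$, $\operatorname{rank}H=d$, $\max_inH_{ii}\le L$ and $\max_i20\Pi_{ii}\le\kappa$. For $x\ge1$, put $\beta_i=|\epsilon_i|/\sqrt n$ and*
$$
\Delta=\sum_iE\min\{(x\beta_i)^2,(x\beta_i)^3\},\qquad T=\frac{n|H\boldsymbol\epsilon|^2}{|\boldsymbol\epsilon|^2},\qquad U=\frac{20|\Pi\boldsymbol\epsilon|^2}{n+|\boldsymbol\epsilon|^2}.
$$
*Suppose that $\Delta+x^2\kappa$ is small. Then $\Pr(|\boldsymbol\epsilon|^2<n/4)\le\Lambda\Delta e^{-x^2}$. Moreover, for $0\le y\le x$, both $\Pr(T\ge y^2)$ and $\Pr\{T\ge y^2(1-U)\}$ are within $\Lambda(\Delta+x^2\kappa)\Psi(y)$ of $\Psi(y)$.*

*Proof.* Let $a_i^T$ be the rows of an $n\times d$ matrix whose columns form an orthonormal basis of the range of $H$. Put $\xi_i=a_i\epsilon_i$ and $\zeta_i=\sqrt{20/n}\,\epsilon_i\Pi e_i$, where $e_i$ is the $i$th unit vector. In the notation of Lemma 2, $T=|S|^2/B$ and $U=|G|^2/(1+B)$. The summands $\xi_i,\zeta_i$ are centered, and $\operatorname{Cov}S=I$, $EB=1$, $\operatorname{Cov}(G,S)=0$.

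Let $\mathcal J=\{i:x\beta_i>1\}$. A bar indicates that the triples with $i\in\mathcal J$ have been replaced by zero. We have
$$
\sum_iE\beta_i^j1\{i\in\mathcal J\}\le\Delta/x^j,\qquad j=0,1,2.
$$
Hence the barred triples satisfy the hypotheses of Lemma 2 with $\delta=CL\Delta$. As $B\ge\bar B$, the first assertion follows.

Fix a set $A$ of $m\ge1$ indices. Let a superscript $A$ denote a barred quantity computed from the indices outside $A$. On $\{\mathcal J=A\}$, we have $\bar T=T^A$, and the Cauchy–Schwarz inequality gives
$$
T\le T^A+Lm,\qquad U\le2|G^A|^2+2m\kappa .
$$
So, on $\{\mathcal J=A\}$, each of the events $\{T\ge y^2(1-U)\}$ and $\{\bar T\ge y^2\}$ implies
$$
\mathcal D_A=\{T^A\ge y^2(1-2|G^A|^2)-(L+2)m\}.
$$

We claim that $\Pr(\mathcal D_A)\le\Lambda^m\Psi(y)$. If $20Lm>y^2$, this follows from (C.1). Otherwise $m\le x^2/4$. On $\{\bar B\ge3/4\}$ we then have $B^A\ge1/2$. Restoring the $m$ barred triples changes $S^A$, $B^A$ and $G^A$ by at most $m\sqrt L/x$, $m/x^2$ and $m\sqrt\kappa/x$, respectively. Therefore
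$$
\sqrt{\bar T}\ge\min(\sqrt{T^A},x)-3m\sqrt L/x,\qquad|G^A|^2\le2|\bar G|^2+m\kappa/2 .
$$
Put $y_m^2=y^2-10Lm\ge y^2/2$. On $\mathcal D_A\cap\{\bar B\ge3/4\}$, it follows that
$$
\bar T\ge y^2(1-4|\bar G|^2)-10Lm\ge y_m^2(1-8|\bar G|^2).
$$
Lemma 2, applied with $\sqrt8\,\bar\zeta_i$, gives $\Pr(\mathcal D_A)\le2\Psi(y_m)+e^{-x^2}$. Now (C.1) proves the claim.

The event $\mathcal D_A$ is independent of the errors indexed by $A$. Hence
$$
\sum_{A\ne\emptyset}\Pr(\mathcal D_A,\ \mathcal J=A)\le\Psi(y)\sum_{m\ge1}\frac{(\Lambda\Delta)^m}{m!}\le\Lambda\Delta\Psi(y).
$$
Consequently,
$$
\begin{aligned}
\Pr(\bar T\ge y^2)-\Lambda\Delta\Psi(y)&\le\Pr(T\ge y^2)\le\Pr\{T\ge y^2(1-U)\}\\
&\le\Pr\{\bar T\ge y^2(1-|\bar G|^2)\}+\Lambda\Delta\Psi(y).
\end{aligned}
$$
Apply Lemma 2 to both ends, with $\zeta_i=0$ on the left. $\square$

**Proof of Theorem 1.** By scaling, let $\sigma=1$. Put $y=\sqrt t$ and $\rho=\rho_n(x)$. We assume $e^{C_0k}\rho\le1$, with $C_0$ as large as needed. Then $x\le\sqrt n$. Since $E\epsilon^21\{|\epsilon|>1/2\}\ge3/4$,
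$$
\rho\ge\Delta_n(x)\ge\frac{3x^3}{8\sqrt n}. \tag{C.16}
$$
In particular, $k\le\log n$ and $x\le n^{1/6}$.

Condition on the regressors. Let $\Delta$ be the quantity in Lemma 3, computed from the conditional laws of the errors. It is an average of $n$ i.i.d. variables with values in $[0,x^2]$ and mean $\Delta_n(x)$. By Chernoff's bound and (C.16),
$$
\Pr\{\Delta>2\Delta_n(x)\}\le e^{-x\sqrt n/8}.
$$
Next, $n/(kK)$ is at least $n^{1/3}(\log n)^{-2/3}$ by (A6), and it is also at least $x^2e^{C_0k}/k$. So this event and the exceptional event of Lemma 1 have total probability at most $Cn^{-1}e^{-x^2}\le C\rho\Psi(y)$.

Fix a design outside both events. Apply Lemma 3 with $\Pi=\Pi_0$, $L=Ck$, $\kappa=CkK/n$, and with $2x$ in place of $x$. This last change multiplies $\Delta$ by at most eight. All relative errors in the lemma are then at most $e^{Ck}\rho$, with $C$ independent of $C_0$. By its first assertion, we may also assume that $V=|\boldsymbol\epsilon|/\sqrt n\ge1/2$.

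By $H_0$, (A4) and Taylor's formula, $\boldsymbol Y=\boldsymbol v+\boldsymbol b+\boldsymbol\epsilon$, where $\Pi_0\boldsymbol v=\boldsymbol v$ and $|\boldsymbol b|\le b_n=QM\sqrt nK^{-s}$. Put
$$
h=4b_n+x^3/n,\qquad r=|\Pi_0\boldsymbol\epsilon|^2/|\boldsymbol\epsilon|^2 .
$$
Then $xh\le C\rho$ and $4r\le U$. The event $\lambda_n\ge y^2$ is the same as
$$
|H\boldsymbol Y|\ge y(1+y^2/n)^{-1/2}\sqrt{RSS_0/n}.
$$
Here $|H\boldsymbol Y|$ is within $b_n$ of $V\sqrt T$, and $\sqrt{RSS_0/n}$ is within $b_n/\sqrt n$ of $V\sqrt{1-r}$. Therefore
$$
\sqrt T\ge y+h\quad\Longrightarrow\quad\lambda_n\ge y^2\quad\Longrightarrow\quad\sqrt T\ge y(1-r)-h .
$$
The first implication, Lemma 3 and (C.1) give the lower bound of the theorem.

If $y\ge2h$, then $y(1-r)-h\ge(y-h)(1-2r)$. So the second implication gives $T\ge(y-h)^2(1-U)$, and Lemma 3 and (C.1) give the upper bound. If $y<2h$, the upper bound follows from $1\le e^{2(1+y)h}\Psi(y)$. $\square$

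**Proof of Theorem 2.** In the one-way layout, $RSS_1\le|\boldsymbol\epsilon|^2$. An observation in a level with $n_1$ members has $H_{ii}=1/n_1-1/n$.

(a) Let the first level have probability $p_0\le1/4$, and put $a=1/(2\sqrt{p_0})$. Let $\epsilon$ be a standard normal variable plus an independent outlier. The outlier equals $\pm\sqrt n/x$ with total probability $p=x^3n^{-3/2}$, split equally, and is zero otherwise. Then $\sigma\ge1$, $E|\epsilon|^3\le11$ and $np\le1/2$.

Fix a design with $p_0/2\le n_1/n\le2p_0$. This excludes only an exponentially small probability. Given the outliers, $|H\boldsymbol\epsilon|^2$ and $RSS_1$ are independent, possibly noncentral, chi-square variables. If there is no outlier, (C.1) shows that $\lambda_n\ge x^2$ has probability
$$
E\Psi\Big(x\sqrt{\chi^2_{n-2}/n}\Big)\ge(1-Cx^2/\sqrt n)\Psi(x).
$$

Suppose there is exactly one outlier. With probability at least $p_0/2$ it lies in the first level. Then $|H\boldsymbol\epsilon|$ is the absolute value of a normal variable with variance one and mean at least $a/x$. The noncentrality of $RSS_1$ is at most $n/x^2$. So $RSS_1/n\le1+2/x^2$ with probability at least $1/2$, for large $n$. In that case, $|H\boldsymbol\epsilon|\ge x+1/x$ implies $\lambda_n\ge x^2$.

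For $x^2\ge2a$, the conditional probability of $\lambda_n\ge x^2$ is thus at least
$$
\frac{p_0}8\Psi\Big(x-\frac{a-1}x\Big)\ge\frac{p_0}8e^{(a-1)/2}\Psi(x).
$$
Here we used that the normal hazard rate at $u$ exceeds $u$. Fix $p_0$ so small that the right side is at least $4\Psi(x)$.

The two cases have probabilities at least $1-np$ and $np/2$. Hence $R_n(x^2)\ge1+np-Cx^2/\sqrt n$, which proves (a) for large $x_0$ and $n_0$.

(b) Let $U_i$ be the standardized predictor, and let $\sigma=1$. Put $x=an^{1/6}$ and $S=n^{-1/2}\sum U_i\epsilon_i$. Let $D_1,\dots,D_4$ be the sums of $U_i$, $\epsilon_i$, $U_i^2-1$ and $\epsilon_i^2-1$, each divided by $\sqrt n$, and put $D=\max_j|D_j|$. By Hoeffding's inequality, $|S|+D\le Cx$ outside an event of probability $o\{\Psi(x)\}$.

We have $\lambda_n=n\hat r^2/(1-\hat r^2)$, where $\hat r$ is the sample correlation. Outside that event, therefore,
$$
\sqrt{\lambda_n}=|S|+O(xD/\sqrt n+x^3/n).
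$$

Fix $\eta>0$. Each $D_j$ is uncorrelated with $S$. On $\{|S|\ge x-1,\ |D_j|\ge\eta x\}$, one of the sums $\pm S\pm\vartheta D_j$ is at least $(1+\vartheta\eta)x-1$, and its variance is at most $1+C\vartheta^2$. For small fixed $\vartheta>0$, Bernstein's inequality shows that this event has probability $o\{\Psi(x)\}$.

Up to such events, $\{\lambda_n\ge x^2\}$ lies between the two events $\{|S|\ge x\pm C\eta/x\}$. Cramér's theorem for bounded i.i.d. summands (Petrov, 1975, Chapter VIII) gives
$$
\Pr(\pm S\ge x')\sim\tfrac12\Psi(x')\exp(\pm a^3\gamma_X\gamma_\epsilon/6)\qquad\text{when }x'\sim an^{1/6}.
$$
Use (C.1) and let $\eta\to0$.

(c) Rescale the errors to have variance one. For large $n$, with probability at least $1/(16k)$, the first observation lies in the rare level and this level has at most $n/(4k)$ members. Then $nH_{11}\ge3k$.

Let $\boldsymbol\epsilon'$ be $\boldsymbol\epsilon$ with its first coordinate set to zero. By Markov's inequality, $|H\boldsymbol\epsilon'|^2\le4k$ and $|\boldsymbol\epsilon'|^2\le4n$ both hold with conditional probability at least $1/2$. Independently, $v=|\epsilon_1|/\sqrt n\ge8$ with probability at least $cn^{-\nu/2}$. On these events,
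$$
\lambda_n\ge\frac{k(\sqrt3\,v-2)^2}{v^2+4}\ge2k .
$$
So $\Pr(\lambda_n\ge2k)\ge ck^{-1}n^{-\nu/2}\ge ck^{-1}e^{-k/8}$. On the other hand, $\Pr(\chi^2_{k-1}\ge2k)\le(2/e)^{k/2}\le e^{-k/7}$. Thus $R_n(2k)\ge ck^{-1}e^{k/56}\to\infty$. $\square$

**Proof of Corollary 3.** Let $\sigma=1$. Write $\boldsymbol Y=\boldsymbol v+\boldsymbol f+\boldsymbol b+\boldsymbol\epsilon$, where $\boldsymbol f$ holds the predictor effects, $\Pi_0\boldsymbol v=\boldsymbol v$ and $|\boldsymbol b|\le b_n\to0$. By (B.2) and (A3), $|H\boldsymbol f|=|(I-\Pi_0)\boldsymbol f|\ge c\delta_n$ with probability tending to one. Also $E|H\boldsymbol\epsilon|^2\le d$ and $RSS_1\le|\boldsymbol b+\boldsymbol\epsilon|^2=O_p(n)$. Hence $\lambda_n/t_n\to\infty$ in probability. $\square$
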